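# Inference in Continuous Time Bayesian Networks Is PSPACE-Hard Even on Binary Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) describes a Markov process through local transition intensities. Sturlaugson and Sheppard showed that CTBN inference is NP-hard even from a known initial state. We show that, with intensities written in binary, it is PSPACE-hard even when the graph is a single directed path and every node has two states. This holds for exact inference, for relative approximation, and for absolute approximation with any fixed error below 1/2. It needs no evidence, holds for every initial distribution, and extends to the stationary distribution. For absolute approximation of marginals at a given time without evidence, a matching upper bound gives PSPACE-completeness. Our networks use exponentially large intensities, which this last problem requires unless PSPACE = BPP.

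## 1 INTRODUCTION

Sturlaugson and Sheppard (2014) established that the dynamics of a CTBN make inference NP-hard, apart from any difficulty in the initial distribution. Their reduction lays out a Boolean formula as the graph of the network. Two questions remain. Is reasoning over time harder than NP? And does the difficulty disappear on simple graphs, as it does for discrete Bayesian networks?

The simplest connected case is a chain $X_1\to X_2\to\cdots\to X_m$ of two-state nodes. There is no feedback, and each node stores one bit and sees one bit. A Bayesian network of this shape is solved by multiplying $2\times2$ matrices.

We prove that a CTBN of this shape can evaluate a quantified Boolean formula. Its intensities are positive rationals with polynomially many bits. From every initial state and at every time $t\ge1$, its last node equals the truth value of the formula with probability exponentially close to one. The lower bound therefore rises from NP to PSPACE, on networks with the smallest nontrivial number of states, in-degree, and treewidth.

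## 2 BACKGROUND

We first define the model and the inference problems, and then review earlier results.

### 2.1 CONTINUOUS TIME BAYESIAN NETWORKS

A CTBN (Nodelman, Shelton, & Koller, 2002) has an initial distribution and a directed graph of finite-state nodes. Each node has one intensity matrix for each joint state of its parents. These matrices define a Markov process in which one node changes at a time. We write $Q$ for its joint intensity matrix, so that $e^{tQ}$ is the transition matrix for time $t$.

A *binary chain* is a CTBN with graph $X_1\to\cdots\to X_m$ and states $\{0,1\}$ at every node. It is *positive* if all its flip intensities are strictly positive. A positive chain has a unique stationary distribution.

### 2.2 INFERENCE PROBLEMS

Intensities and times are rational numbers written in binary. Our queries have no evidence and ask for one marginal $p=P(X(t)=x)$. A *relative approximation* with error $\epsilon$ is a number in $[p/(1+\epsilon),\,p(1+\epsilon)]$. An *absolute approximation* with error $\epsilon$ is a number in $[p-\epsilon,\,p+\epsilon]$. Of *exact inference* we require only that it decide whether $p>1/2$.

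### 2.3 PREVIOUS COMPLEXITY RESULTS

In discrete Bayesian networks, exact and approximate inference are NP-hard (Cooper, 1990; Dagum & Luby, 1993), while polytrees are tractable (Pearl, 1988). The strongest published lower bound that we know for CTBN inference from a given state is the following.

**Theorem 2.1.** *(Sturlaugson & Sheppard, 2014) For CTBNs with a known initial state, exact inference, relative approximation, and absolute approximation are NP-hard.*

The networks in that proof have three-state nodes, in-degree three, and unbounded treewidth, and the result on absolute approximation conditions on evidence. Unlike ours, they need only constant intensities.

Nodelman et al. (2002) observed that the nodes of a chain become entangled, and that the stationary distribution of a node is not determined by that of its parent. They did not derive a complexity bound. Hardness on simple graphs is known in other models. Inference in conditional linear Gaussian polytrees is NP-hard (Lerner & Parr, 2001), and so is planning on chains of five-state variables (Giménez & Jonsson, 2009).

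We reduce from the following problem.

**Theorem 2.2.** *(Stockmeyer & Meyer, 1973) It is PSPACE-complete to find the truth value $[\Phi]\in\{0,1\}$ of a quantified Boolean formula $\Phi=\mathsf Q_1z_1\cdots\mathsf Q_nz_n\,\varphi(z)$.*

Several ingredients of our proof have earlier sources. Evaluating a computation tree by dividing cells appears in cellular automata (Modanese & Worsch, 2016). Crossing wires by logic gates is the standard device for planar circuits (Goldschlager, 1977). Representing a value by the density of a random pulse train comes from stochastic computing (Gaines, 1969), and Friedman and Kupferman (2006) studied averaging over fast nodes in CTBNs. We sharpen delays by Erlang's method of stages, and we suppress pulses by repeated resets as in kinetic proofreading (Hopfield, 1974).

We use two standard tail bounds. The mean of $j$ independent $[0,1]$-valued variables differs from its expectation by more than $x$ with probability at most $2e^{-2jx^2}$ (Hoeffding, 1963). For $0<\gamma\le1$, a sum of $K$ independent exponential variables of rate $K/\ell$ lies outside $[(1-\gamma)\ell,(1+\gamma)\ell]$ with probability at most $2e^{-K\gamma^2/4}$, by the Chernoff bound.

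## 3 EXACT INFERENCE IN BINARY CHAINS

**Theorem 3.1.** *Given a quantified Boolean formula $\Phi$ and an integer $\kappa\ge1$ in unary, one can construct in polynomial time a positive binary chain $X_1\to\cdots\to X_m$, with rational intensities written in binary, such that*
$$\bigl|P(X_m(t)=1)-[\Phi]\bigr|\le2^{-\kappa}$$
*for every initial distribution and every $t\ge1$. In particular, exact inference in positive binary chains is PSPACE-hard.*

The proof uses the time axis as a tape, which successive parts of the chain rewrite. Sections 3.1 and 3.2 show that two simple rewriting instructions suffice to evaluate $\Phi$. Section 3.3 expresses them with Poisson clocks. Sections 3.4 and 3.5 execute them with a cascade of counters that pass a single bit. Section 3.6 turns the counters into binary nodes.

### 3.1 PROGRAMS ON SIGNALS

A *signal* is a right-continuous function from $[0,1)$ to a finite alphabet, with finitely many jumps. A *run* is a maximal interval on which it is constant. A *program* with *tolerance* $\gamma$ is a list of instructions of two kinds.

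- $\mathrm{ren}(a,b)$ replaces the letter $a$ by $b$ everywhere.
- $\mathrm{cut}(a,\ell,b)$, where $b$ is a new letter, replaces an initial piece of length $\ell'$ in every run of $a$ by $b$. This piece is the *head*. A run shorter than $\ell'$ is replaced entirely. An adversary chooses $\ell'\in[(1-\gamma)\ell,(1+\gamma)\ell]$ separately for each run. For a run starting at time $0$, it may choose any $\ell'\in[0,(1+\gamma)\ell]$.

A letter is *in use* once it has been introduced and until it is renamed, whether or not it occurs in the signal. Instructions acting on a letter not in use are omitted. For arbitrary letters $b,b'$, we write $\mathrm{cut}(a,\ell;b,b')$ for a cut followed by renamings that give the heads the letter $b$ and the remainders the letter $b'$.

Initially the letters in use are $\circ$ and $\bullet$. A starting signal is *$\delta$-regular* if every run after the first has length at least $\delta$, there is a jump in $(0,1/8)$, and there are at least two jumps in $(3/8,7/16)$.

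### 3.2 EVALUATING THE FORMULA

**Proposition 3.2.** *Given $\Phi$ and a rational $\delta\in(0,1/16]$, one can construct in polynomial time a program and a tolerance $\gamma$ with the following properties. The number of instructions and $1/\gamma$ are polynomial in $|\Phi|$. The letters in use at the end are $\top$ and $\bot$. For every $\delta$-regular starting signal and every adversary, the final signal $w$ has $w(1/2)=\top$ if and only if $\Phi$ is true.*

The program leaves $\bullet$ untouched until its final step. Until then, the first run of the starting signal cannot affect the rest, and we disregard it.

#### 3.2.1 Frames and Gates

Assume $n\ge1$. Let $W$ be an integer to be chosen, and put $N=12nW$. For each *level* $i=0,\dots,n$, let $s_i=\delta/(2NW^i)$.

A *frame* of level $i$ is an interval divided into $N$ nonempty *cells* $[x_{j-1},x_j)$. Cell $j$ carries a letter $(i,j,v_j)$, and we say that it holds the bit $v_j$. The *error* of the frame is
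$$\max_j\,|x_j-x_0-js_i|/s_i.$$
Letters of level $i$ will occur only in a family of disjoint frames of level $i$. Every instruction acts on all of these frames at once. For example, three renamings negate cell $j$ in every frame.

For $g\ge2$ and $f\ge1$, a *window* consists of $2g+f$ consecutive cells, not including cell $N$. Its middle $f$ cells form the *zone*, and the $g$ cells on either side are *guards*.

We allow the zones to have been overwritten by any step function whose letters occur only in zones. The two ends of each zone must stay in place, and boundaries inside it are then ignored in the error. Each letter that may occur in a zone is declared *true* or *false*.

**Lemma 3.3 (Gate).** *Fix a level $i$ and a window. Suppose that $N\gamma\le1/20$ and that all frames of level $i$ have error at most $1/20$. There is a program, of length linear in $N$ plus the number of zone letters, that changes nothing outside the windows and does the following in each frame.*

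1. *It divides the window into its $2g+f$ cells again. If $x$ is the left end of the window, the $j$th inner boundary lies within $j\gamma s_i$ of $x+js_i$.*
2. *It writes $1$ in the last $g-1$ cells if the zone contained no false letter, and writes $0$ there otherwise.*

*In particular, the error grows by at most $N\gamma$.*

*Proof.* Measure lengths in units of $s_i$. With new letters $A,B,C,O_0,O_1$, perform these steps.

1. Rename all guard letters and true letters to $A$, and all false letters to $B$.
2. Apply $\mathrm{cut}(A,\,g+f+\frac12;\,B,C)$.
3. Apply $\mathrm{cut}(B,\,g+f+1;\,B,O_0)$.
4. Apply $\mathrm{cut}(C,\,\frac12;\,B,O_1)$.

Windows in different frames do not touch, since they exclude cell $N$. The distance between two old boundaries is within $1/10$ of its nominal value, and each cut errs by at most $1/20$.

Suppose the zone has a false letter. Each run of $A$ then misses one of the two guards, so its length is at most $g+f+1/10$. Step 2 turns the whole window into $B$. Step 3 starts a run of $O_0$ at nominal offset $g+f+1$, and step 4 does nothing.

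Otherwise the window is one run of $A$, of length at least $g+f+19/10$. Step 2 divides it into a run of $B$ and a run of $C$. The run of $B$ is too short for step 3 to change it. Step 4 starts a run of $O_1$ at nominal offset $g+f+1$.

Finally, use successive cuts of length $1$ and renamings to divide $B$ into $g+f+1$ cells holding $0$, and $O_v$ into $g-1$ cells holding $v$. The offset of the $j$th inner boundary is a sum of cut lengths with nominal total $j$, so it is within $j\gamma$ of $j$. This also shows that all the cells are nonempty. □

#### 3.2.2 Circuits Within a Frame

Consider four operations on a list of bits: negate an entry, delete an entry, duplicate an entry, and replace two adjacent entries by their conjunction. They can form the exclusive or of adjacent entries. With $x=\neg(u\wedge v)$, use
$$(u,v)\to(u,u,v,v)\to(u,x,v)\to(u,x,x,v)\to\bigl(\neg(u\wedge x),\neg(x\wedge v)\bigr)\to(u\oplus v),$$
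where the last step is a negated conjunction. They can therefore swap adjacent entries. With $x=u\oplus v$, use
$$(u,v)\to(u,u,v,v)\to(u,x,v)\to(u,x,x,v)\to(v,u).$$
Hence any Boolean circuit can be evaluated by polynomially many list operations.

We store a list in cells with even indices, the first at least $6$ and consecutive ones at least $6$ apart. A gate with $g=2$ whose zone is the single cell $p$ moves an entry from $p$ to $p+2$.

Before each list operation, we move the $j$th entry right by $10j$ cells, working from the last entry to the first. The entries are then at least $16$ apart, and the first has index at least $16$. The operations are performed as follows.

- Negation is done by renaming. Deletion needs no instruction.
- To duplicate the entry at $p$, apply a gate with $g=8$ and zone $p$. Keep the copies at $p+2$ and $p+8$.
- To conjoin adjacent entries at $p<p'$, apply a gate with $g=2$ and zone $p,\dots,p'$. The only false letters are $(i,p,0)$ and $(i,p',0)$. The result appears at $p'+2$.

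No other entry lies in these windows, and the storage rule is preserved. If the list never has more than $M$ entries, then $G$ operations move its right end by at most $G(10M+8)$ cells.

#### 3.2.3 The Recursion

*Proof of Proposition 3.2.* Define $\Phi_n(z)=\varphi(z)$ for $z\in\{0,1\}^n$. For $i<n$, let $z^b$ denote $z$ with coordinate $i+1$ set to $b$. Let $\Phi_i(z)$ be the conjunction of $\Phi_{i+1}(z^0)$ and $\Phi_{i+1}(z^1)$ if $\mathsf Q_{i+1}=\forall$, and their disjunction otherwise. Thus $\Phi_0(z)=[\Phi]$.

Let $G$ and $M$ be polynomial bounds on the number of operations and the list length needed to turn $z$ into $(\varphi(z))$, or into any of the lists $(z^0,0^n,z^1,0^n)$. Put $W=G(10M+8)+5$. A frame *holds* $z$ if cell $6jW$ holds $z_j$ for $j=1,\dots,n$. The right half of the frame is then free, and all windows used below end before cell $N$.

We construct programs $\Pi_n,\dots,\Pi_0$ and indices $j_n,\dots,j_0$ with the following property. Suppose that all frames of level $i$ have error at most $5N\gamma$ and that no letter of a higher level occurs. Then $\Pi_i$ changes nothing outside these frames. It turns each frame holding $z$ into a frame on the same interval whose cell $j_i$ holds $\Phi_i(z)$.

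The program $\Pi_n$ evaluates $\varphi$ by list operations. For $i<n$, the program $\Pi_i$ has five steps.

*Compute.* Produce the list $(z^0,0^n,z^1,0^n)$. Working from right to left, move its $4n$ entries until they occupy cells $p,p+6,p+12,\dots$ for some $p\ge6$.

*Retime.* From left to right, apply to each entry a gate with $g=3$ and $f=1$, and keep the first of the two copies. The left end of each window after the first is the sixth inner boundary of the preceding window. Lemma 3.3 therefore gives
$$|x_{p-4+j}-x_{p-4}-js_i|\le j\gamma s_i\qquad(0\le j\le24n),$$
independently of earlier errors. The entries now occupy every sixth cell of the block of $24n$ cells that starts at $x_{p-4}$.

*Divide.* Cut each cell of this block into $W$ cells that inherit its bit, using $W-1$ cuts of length $s_{i+1}$. Name the new cells so that each half of the block is a frame of level $i+1$. These two frames hold $z^0$ and $z^1$. Their error is at most $48nW\gamma+W\gamma\le5N\gamma$.

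*Recurse.* Run $\Pi_{i+1}$ once. It acts on all the new frames simultaneously.

*Return.* Apply a level-$i$ gate with $g=2$ whose zone is the block. If $\mathsf Q_{i+1}=\forall$, the only false letter is $(i+1,j_{i+1},0)$. If $\mathsf Q_{i+1}=\exists$, the only false letter is $(i+1,j_{i+1},1)$, and we negate the result. The output cell is $j_i$.

The number of gates at each level is at most some polynomial $G'$ that does not depend on $\gamma$. Choose
$$\gamma=\frac1{20N(G'+5)}.$$
Every frame then has error at most $(G'+5)N\gamma=1/20$ throughout. So Lemma 3.3 always applies, and each dividing cut falls inside its cell. Since $\Pi_i$ contains only one copy of $\Pi_{i+1}$, the length of $\Pi_0$ is polynomial.

The full program first cuts $N$ cells of length $s_0$, all holding $0$, from the start of each run of $\circ$. This creates frames of level $0$ with length below $\delta$ and error at most $N\gamma$. It then runs $\Pi_0$. Its final step renames $(0,j_0,1)$ to $\top$, renames every other letter to $\bot$, and applies $\mathrm{cut}(\bot,\frac14;\top,\bot)$.

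Consider the signal just before this last cut. By regularity, some frame lies inside $(3/8,1/2)$. If $\Phi$ is true, that frame contains $\top$, and the cut extends $\top$ past time $1/2$. If $\Phi$ is false, then $\top$ can occur only in the disregarded first run, which ends before $1/8$. The head of the run containing time $1/2$ then ends by $1/8+(1+\gamma)/4<1/2$. □

### 3.3 RANDOM PROGRAMS

A *random program* starts from a signal that alternates between $\circ$ and $\bullet$ at the points of a Poisson process of rate $\lambda_0$. It uses renamings and the following instruction in place of cuts.

- $\mathrm{split}(a,\lambda,b)$, where $b$ is new, draws an independent Poisson process of rate $\lambda$. In each run of $a$, the head is the part before the first Poisson point in that run, or the whole run if there is none. Heads receive the letter $b$.

A *setting* fixes the first letter of the starting signal. It also specifies, for each split, whether a run starting at time $0$ is exempt from that split. Settings will account for the initial state of the chain.

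**Lemma 3.4.** *Given $\Phi$ and $\kappa$ in unary, one can construct in polynomial time a random program with rational rates and final letters $\top,\bot$ such that, in every setting,*
$$\bigl|P(w(1/2)=\top)-[\Phi]\bigr|\le2^{-\kappa-1}.$$

*Proof.* Take $\lambda_0=32(\kappa+5)$ and $\delta=2^{-\kappa-4}\lambda_0^{-2}$. The required jumps exist if each of three fixed intervals of length $1/32$ contains one. So the starting signal fails to be $\delta$-regular with probability at most
$$3e^{-\kappa-5}+(\lambda_0^2+\lambda_0)\delta\le2^{-\kappa-2}.$$

Let the program of Proposition 3.2 have $J$ instructions. Replace each $\mathrm{cut}(a,\ell,b)$ by $K$ splits of $a$ at rate $K/\ell$, and then rename all their heads to $b$. The total head of a run is a sum of $K$ independent exponential variables, truncated at the end of the run. For a run starting at $0$, some summands may be omitted. This is a legal cut except with probability $2e^{-K\gamma^2/4}$ per run.

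A regular signal has at most $2/\delta$ runs, and a cut at most doubles their number. A union bound over at most $J2^{J+1}/\delta$ runs shows that some $K=O(\gamma^{-2}(J+\kappa+\log(1/\delta)))$ makes all cuts legal except with probability $2^{-\kappa-2}$. □

### 3.4 A CASCADE OF COUNTERS

A *counter* of height $d$ has states $0,\dots,d$ and a binary input $y(t)$. It is driven by Poisson clocks that are independent given the input. *Step clock* $j$ moves the state from $j-1$ to $j$, and has no effect in other states. The *reset clock* sends the state to $0$. The output is $1$ exactly when the state is $d$.

In a *cascade*, the input of each counter is the output of the previous one. The first input is a *source* bit that flips at rate $\lambda_0$.

We represent a letter $a$ by a *density* $p_a$, which is roughly the local fraction of time during which the bit is $1$. Each density is either $0$ or an even power of a small number $\theta$. A letter of density $0$ is *silent*. The source has $p_\circ=1$ and $p_\bullet=0$.

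At the input of a given counter, let $p_*$ be the largest density, and put
$$c=\theta^2\min\bigl(\{1\}\cup\{p_a:p_a>0\}\bigr).$$
We use four types of counter, with the following intensities. The parameters $\theta$, $k$, and $R$ are fixed in Section 3.5.

| Type | Height | Step clock 1 | Other step clocks | Reset clock |
|---|---|---|---|---|
| Mute | $k+1$ | $cR$ | $\theta p_*R$ | $Ry$ |
| Voice$(q)$ | $2$ | $q\theta cR+Ry/\theta$ | $cR$ | $\theta cR+Ry$ |
| Timer$(\lambda)$ | $2$ | $Ry/\theta$ | $cR$ | $\lambda+Ry$ |
| Read | $1$ | $Ry$ | none | $\theta p_*R$ |

Each of the first three types treats one letter specially and changes every other density $p$ to $c/p$. Their intended effects on the special letter, proved in Lemma 3.6, are as follows.

- Mute is used when all densities are positive and distinct. The densest letter becomes silent.
- Voice$(q)$ is used when exactly one letter is silent and $\theta^2c\le q\le\theta^2$. That letter receives density $q$.
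- Timer$(\lambda)$ is used when exactly one letter is silent. It splits that letter. The heads receive density $1$, and the remainders stay silent. The part of its reset clock with constant rate $\lambda$ is the Poisson process of the split.

We now translate the random program. Begin with Voice$(\theta^2c)$, which makes all densities positive and distinct. This property will hold between instructions.

Applying Mute and then Voice$(\theta^2c)$ makes the densest letter the least dense. It preserves the order of the others, because their densities are inverted twice. To *silence* a letter $a$, repeat this pair until $a$ is densest, and then apply Mute.

- For $\mathrm{ren}(a,b)$ with $b\neq a$ in use, silence $a$ and apply Voice$(c/p_b)$. The two letters now have the same density and are identified. If $b$ is not in use, only a name changes.
- For $\mathrm{split}(a,\lambda,b)$, silence $a$, apply Timer$(\lambda)$, and then apply Voice$(\theta^2c)$.
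- At the end, silence $\bot$ and apply Read.

The number $L$ of counters is at most quadratic in the length of the program and does not depend on $\theta$, $k$, or $R$. Each counter lowers the minimum in the definition of $c$ by a factor of at most $\theta^{-4}$. Hence every positive density and every value of $c$ is at least $\theta^{4L}$.

### 3.5 CORRECTNESS OF THE CASCADE

Let $\Lambda$ be the sum of $\lambda_0$ and the rates of all splits. For $E=2^\nu$, define
$$\theta=E^{-8},\qquad\sigma=\theta^{4L+4},\qquad h_i=\sigma^{6(L-i)+1},\qquad k=\log_2\frac1{\theta h_0}.$$
Choose the integer $\nu$ so that
$$E\ge\max\{\,k+1,\ 200^L,\ 2^{\kappa+2}(\Lambda+L+2)\,\}.$$
Since $k=O(L^2\nu)$, a polynomially large $\nu$ suffices. Note that $e^{-E}\le2^{-k}=\theta h_0$.

For the $i$th counter we write
$$h=h_{i-1},\qquad \ell=h/\sigma^3,\qquad H=h_i=h/\sigma^6,\qquad R=\sigma/h.$$
The *mass* of a clock on an interval is the integral of its intensity there.

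Let $\mathcal T$ consist of $0$ and the points in $[0,1)$ of all the program's Poisson processes. Almost surely these points are distinct. Call $\mathcal T$ *good* if $|\mathcal T|\le E$ and the points of $\mathcal T$, together with $1/2$, are pairwise at least $\theta$ apart. It fails to be good with probability at most
$$\frac{\Lambda+1}E+(\Lambda^2+3\Lambda)\theta\le\frac{\Lambda+2}E.\tag{1}$$

Fix any initial state of the cascade. It determines a setting: the source gives the first letter, and a split exempts the run at time $0$ exactly when its Timer starts in state $0$.

We condition on the program's Poisson processes and assume that $\mathcal T$ is good. All signals of the program are then fixed, and their jumps lie in $\mathcal T$. Given its input, the remaining clocks of each counter are still independent Poisson processes.

An *$h$-interval* is an interval $[jh,(j+1)h)\subseteq[0,1)$ with $j$ an integer. It is *clean* if $[(j-1)h,(j+1)h]$ misses $\mathcal T$. A binary function $y$ is an *$(h,D)$-code* of a signal if its average on every clean $h$-interval lies in $[p_a/D,\,Dp_a]$, where $a$ is the letter on that interval. The source is an $(h_0,1)$-code of the starting signal.

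For an $H$-interval $I$, let $I^+$ be $I$ extended to the left by $\ell$. If $I$ is clean, then all $h$-intervals in $I^+$ are clean and carry the same letter.

**Lemma 3.5.** *Consider a counter of height $d\le E$ with a fixed input, and a clean $H$-interval $I$. Let $1\le D\le E$, $\sigma R\le r\le R$, and $\sigma\le q\le1$. Suppose that on every $h$-interval in $I^+$:*

- *the reset clock has average intensity in $[r/D,\,2Dr]$;*
- *one fixed step clock, called slow, has constant intensity $qr$;*
- *every other step clock has average intensity at least $r/(\theta D)$.*

*Then, except with probability $e^{-E}$, the average output on $I$ lies in $[q/(200D),\,200Dq]$.*

*Proof.* For $t\in I$, let $\tilde y(t)$ be the output at time $t$ of a copy of the counter that uses the same clocks but starts in state $0$ at time $t-\ell$.

*Upper bound on the mean.* If $\tilde y(t)=1$, the slow clock rang at some time $t-s\ge t-\ell$ and no reset followed. An interval of length $s$ contains whole $h$-intervals of total length at least $s-2h$. Since $rh\le\sigma$,
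$$P(\tilde y(t)=1)\le qr\int_0^\infty\min\{1,e^{-(s-2h)r/D}\}\,ds=q(2rh+D)\le2Dq.$$

*Lower bound on the mean.* Let $u=1/(12Dr)$. Then $u/d\ge4h$ and $3u\le\ell$. Divide $[t-3u,t]$ into thirds, and divide each outer third into $d$ equal slots. Consider three independent events.

1. No reset occurs in $[t-3u,t]$. The mass is at most $2Dr(3u+2h)\le2/3$, so the probability is at least $1/2$.
2. The slow clock rings in the middle third. The probability is at least $qru/2=q/(24D)$.
3. Every other step clock $j$ rings in slot $j$ of the first third if it precedes the slow clock, and in slot $j$ of the last third otherwise. Each mass is at least $\frac u{2d}\cdot\frac r{\theta D}\ge E^5/24\ge E$, so the probability is at least $1-Ee^{-E}\ge1/2$.

Together these events bring the counter to state $d$. Thus $P(\tilde y(t)=1)\ge q/(96D)$.

*Concentration.* Divide $I$ into $\sigma^{-3}$ blocks of length $\ell$. The averages of $\tilde y$ on the odd blocks are independent, as are those on the even blocks. Apply Hoeffding's inequality to each class with deviation $q/(192D)\ge\sigma/(192E)$. The average of $\tilde y$ on $I$ lies in $[q/(192D),3Dq]$ except with probability
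$$4\exp\bigl(-\sigma^{-1}(192E)^{-2}\bigr)\le4e^{-2E}.$$

*Comparison with the true output.* Divide $I^+$ into pieces of length $\ell/2$. If each piece contains a reset, the true output equals $\tilde y$ on $I$. This fails with probability at most $4\sigma^{-3}\exp(-1/(2\sigma E))\le e^{-2E}$. The total failure probability is at most $5e^{-2E}\le e^{-E}$. □

**Lemma 3.6.** *Suppose that the input of a Mute, Voice, or Timer counter is an $(h,D)$-code of the current signal, with $1\le D\le E$. Except with probability $1/E$, its output is an $(H,200D)$-code of the intended signal with the intended densities.*

*Proof.* Consider a clean $H$-interval whose letter is not special and has density $p>0$. Apply Lemma 3.5 with $r=Rp$ and $q=c/p$.

For Mute, the slow clock is clock 1. The others are fast enough because $p\le\theta^2p_*$. For Voice and Timer, the slow clock is clock 2. The additional reset intensity of Voice is $\theta cR\le r$. The additional resets of Timer lie in $\mathcal T$, and hence outside $I^+$.

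For the silent letter of Voice$(q)$, the input vanishes on $I^+$. Lemma 3.5 applies with $r=\theta cR$ and with clock 1 as the slow clock.

There are at most $1/h_0$ intervals, so all these applications together fail with probability at most $\theta$. Two cases remain.

*The densest letter of Mute.* Divide time into slots of length $u=1/(\theta p_*R)$. This length is a multiple of $h$ and divides $\ell$. Let $I$ be a clean $H$-interval carrying the densest letter. Each slot in $I^+$ has reset mass at least $1/(\theta D)\ge E$, so it lacks a reset with probability at most $2^{-k}$.

If all these slots contain a reset, an output of $1$ in $I$ requires clocks $2,\dots,k+1$ to ring in order within two consecutive slots. These clocks have rate $1/u$. For a given pair of slots, the probability is therefore at most $2^k/k!\le2^{-k}$, since $k\ge9$.

There are at most $1/h_0$ slots in total. Except with probability $2\theta$, the output is identically $0$ on every such $I$.

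*The silent letter $a$ of Timer.* We exclude three kinds of failure.

First, an input-driven clock might ring during a run of $a$. In these runs the input vanishes outside the unclean $h$-intervals, whose total length is at most $3h|\mathcal T|\le3hE$. The probability is at most $(2R/\theta)\,3hE\le\theta$.

Second, the counter might be in state $0$ at the start $x>0$ of a run of $a$. The point $x$ belongs to an earlier Poisson process of the program, so the Timer's own process has no point in $[x-H,x]$. The interval $[x-H,x)$ carries a letter of density at least $\sigma$, and clean $h$-intervals cover at least half of it. Clock 1 therefore has mass at least $RH\sigma/(2\theta D)\ge E$ there.

On that interval, the reset intensity is exactly $\theta$ times the intensity of clock 1. Except with probability $e^{-E}+\theta$, one of the two clocks rings and the last ring belongs to clock 1. The state at $x$ is then nonzero.

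Third, clock 2 might fail to ring within time $H$ after the start of a run of $a$. For each run the probability is $e^{-cRH}\le e^{-E}$.

Suppose that none of these failures occurs. In a nonexempt run, the counter starts in a nonzero state and is not reset during the head. It is in state $2$ from time $H$ after the start until the head ends, and hence on every clean $H$-interval in the head. The first point of the split's Poisson process resets it, and it stays at $0$ for the rest of the run. In an exempt run it stays at $0$ throughout. These are the intended densities $1$ and $0$.

There are at most $E$ runs. For every type of counter, the total failure probability is thus at most $3\theta+E(\theta+2e^{-E})\le1/E$. □

**Lemma 3.7.** *From every initial state of the cascade, the output of Read at time $1/2$ equals $[\Phi]$ except with probability $2^{-\kappa-1}+2^{-\kappa-2}$.*

*Proof.* For good $\mathcal T$, apply Lemma 3.6 to the first $L-1$ counters in turn. Except with probability $(L-1)/E$, the input of Read is an $(h,D)$-code of the final signal $w$, with $D=200^{L-1}\le E$. Here $\bot$ is silent and $\top$ has density $p_*$. The interval $[1/2-H,1/2]$ is covered by clean $h$-intervals with letter $w(1/2)$.

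If that letter is $\bot$, the step clock does not ring on this interval. A reset occurs except with probability $e^{-\theta p_*RH}\le1/E$, and the output is then $0$.

If the letter is $\top$, consider the final subinterval of length $E^2/(p_*R)$, which lies between $4h$ and $H$. There the step clock has mass at least $E/2$ and the reset clock has mass $\theta E^2$. The output is $1$ except with probability $e^{-E/2}+\theta E^2\le1/E$.

With (1), Read misreports $w(1/2)$ with probability at most $(\Lambda+L+2)/E\le2^{-\kappa-2}$. Lemma 3.4 completes the proof. □

### 3.6 FROM COUNTERS TO BINARY NODES

*Proof of Theorem 3.1.* Let $X_1$ be the source. Replace each counter of height $d$ by a group of $d$ consecutive binary nodes, with counter state $j$ represented by $1^j0^{d-j}$.

The first node of a group flips up with the intensity of step clock 1 and down with the intensity of the reset clock, where $y$ is the state of its parent. Every later node has the intensity matrices
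$$\mathbf A_{\text{parent}=1}=\begin{pmatrix}-\mu&\mu\\0&0\end{pmatrix},\qquad\mathbf A_{\text{parent}=0}=\begin{pmatrix}0&0\\\Omega&-\Omega\end{pmatrix},$$
with states in the order $0,1$. Here $\mu$ is the constant rate of the counter's other step clocks, and $\Omega$ is chosen below. This is a binary chain with $m\le1+L(k+1)$ nodes.

Fix any initial state of the chain. Start each counter at the length of the initial block of ones in its group. Let $V$ be the sum of the maximal intensities of all clocks of the cascade, including the source. Couple the two systems by thinning a common Poisson process of rate $V$.

When the chain represents the cascade's state, a ring has the same effect in both, except that a reset clears only the first node of its group. If no further ring intervenes, at most $m$ flips of rate $\Omega$ restore the representation. The same is true at time $0$. Each such repair period is stochastically dominated by a sum of $m$ independent exponential variables of rate $\Omega$, whose mean is $m/\Omega$.

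The probability that a ring interrupts a repair before time $1$ is at most $(V+1)Vm/\Omega$. The probability that a repair covers time $1/2$ is at most $(V+2)m/\Omega$. Choose $\Omega=2^{\kappa+3}m(V+2)^2$. Then $X_m(1/2)$ equals the output of Read except with probability $2^{-\kappa-3}$.

To make the chain positive, add $2^{-\kappa-3}/m$ to every flip intensity. An added flip occurs by time $1/2$ with probability at most $2^{-\kappa-3}$. By Lemma 3.7, we now have $P(X_m(1/2)\neq[\Phi])\le2^{-\kappa}$ from every initial state. Conditioning on the state at time $t-1/2$ gives the same bound for every initial distribution and every $t\ge1$.

Finally, $L$, $\nu$, and $k$ are polynomial in $|\Phi|+\kappa$. So the chain has polynomially many nodes, each intensity has polynomially many bits, and the construction takes polynomial time. Taking $\kappa=2$ and applying Theorem 2.2 gives PSPACE-hardness. □

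## 4 APPROXIMATE INFERENCE IN BINARY CHAINS

The gap in Theorem 3.1 settles both notions of approximation.

**Theorem 4.1.** *For every fixed $\epsilon\ge0$, relative approximation of $P(X_m(1)=1)$ with error $\epsilon$ is PSPACE-hard for positive binary chains with a given initial state. The same holds for the stationary probability that $X_m=1$.*

*Proof.* Choose $\kappa$ with $2^\kappa-1>(1+\epsilon)^2$. The estimate is at least $(1-2^{-\kappa})/(1+\epsilon)$ if $\Phi$ is true, and at most the smaller number $(1+\epsilon)2^{-\kappa}$ otherwise. For the second claim, use the stationary distribution as the initial distribution in Theorem 3.1. □

**Theorem 4.2.** *For every fixed $\epsilon<1/2$, absolute approximation of either probability in Theorem 4.1 with error $\epsilon$ is PSPACE-hard.*

*Proof.* Choose $\kappa$ with $2^{-\kappa}<1/2-\epsilon$. The estimate exceeds $1/2$ exactly when $\Phi$ is true. □

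The range of $\epsilon$ is optimal, since the constant estimate $1/2$ achieves error $1/2$. We next match the lower bound by the standard method of recursive squaring (cf. Savitch, 1970).

**Theorem 4.3.** *For any CTBN with a given initial state, and $\kappa$ in unary, a marginal $P(X(t)=x)$ can be computed to absolute error $2^{-\kappa}$ in polynomial space. Distinguishing $P(X(t)=x)\ge2/3$ from $P(X(t)=x)\le1/3$ is therefore PSPACE-complete, both for general CTBNs and for positive binary chains.*

*Proof.* Let $S$ be the sum over the nodes of their largest exit intensities. In the maximum absolute row sum norm, $\|Q\|\le2S$. For a positive integer $T\ge2tS$, the matrix $F=I+tQ/T$ is stochastic and lies within $(2tS/T)^2$ of $e^{tQ/T}$. Telescoping gives
$$\|F^T-e^{tQ}\|\le4t^2S^2/T.\tag{2}$$
Take $T=2^j$, with $j$ polynomial, so that this is at most $2^{-\kappa-1}$.

Let $U$ be the number of joint states. Round the entries of $F$ down to $b$ bits, and square $j$ times, rounding down after each squaring. All these matrices are substochastic. A squaring at most doubles the error, and a rounding adds at most $U2^{-b}$. The final error is at most $2^{j+1}U2^{-b}$, so a polynomial $b$ suffices.

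Each entry is computed by a recursion of depth $j$ that stores a few state indices and a partial sum at each level. Summing the appropriate entries gives the marginal in polynomial space. Hardness follows from Theorem 3.1. □

Large intensities are necessary here. If $tS$ is polynomially bounded, (2) shows that sampling polynomially many steps of $F$ solves the problem of Theorem 4.3 with bounded error. That restricted problem cannot be PSPACE-hard unless PSPACE = BPP. By rescaling time, however, our lower bounds also hold with all intensities at most $1$ and an exponentially large query time written in binary.

The result also transfers to discrete time.

**Corollary 4.4.** *Consider time-homogeneous dynamic Bayesian networks with binary variables, a given initial state, and a horizon written in binary, in which $X_i$ depends only on $X_{i-1}$ and $X_i$ at the previous timestep. Absolute approximation of a marginal with any fixed error below $1/2$ is PSPACE-hard.*

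*Proof.* Take the chain of Theorem 3.1 and an integer $T\ge2S$. At each timestep, flip the nodes independently, each with probability equal to its current flip intensity divided by $T$. This transition matrix is within $2(S/T)^2$ of $I+Q/T$. By (2), its $T$th power is within $6S^2/T$ of $e^Q$. An integer $T$ with polynomially many bits makes this at most $2^{-\kappa}$, and the proof of Theorem 4.2 applies with $\kappa$ increased by one. □

## 5 WORKED EXAMPLES

The full construction is too large to simulate, so we illustrate its two main devices by hand. The proofs do not depend on these examples.

The table traces a gate with $g=f=2$ and exact cuts, which conjoins the bits in cells 3 and 4. Superscripts give run lengths. In every case the sixth cell receives the conjunction.

| Bits | After step 1 | After step 2 | After step 3 | After step 4 |
|---|---|---|---|---|
| $1,1$ | $A^6$ | $B^{4.5}C^{1.5}$ | $B^{4.5}C^{1.5}$ | $B^5O_1$ |
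| $1,0$ | $A^3BA^2$ | $B^6$ | $B^5O_0$ | $B^5O_0$ |
| $0,1$ | $A^2BA^3$ | $B^6$ | $B^5O_0$ | $B^5O_0$ |
| $0,0$ | $A^2B^2A^2$ | $B^6$ | $B^5O_0$ | $B^5O_0$ |

Next, replace the input of Mute by a constant density $p$. The output is $1$ when all steps have been completed since the last reset, which has stationary probability
$$\frac c{c+p}\left(\frac{\theta p_*}{\theta p_*+p}\right)^k.$$
For the other letters, which have $p\le\theta^2p_*$, this is close to $c/p$. For $p=p_*$ it is below $\theta^k$. One letter is thus silenced, so that the next node can hold a bit during its runs, while all other letters remain distinguishable.

## 6 CONCLUSION

With intensities written in binary, inference in CTBNs is PSPACE-hard on a directed path of two-state nodes, without evidence and whatever the initial distribution. For absolute approximation of marginals at a given time, this bound is tight. Unless P = PSPACE, bounding the treewidth, the degree, and the number of states does not by itself give polynomial-time inference.

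Our reduction relies on widely separated time scales. It leaves open the complexity of exact inference, and of inference with unlikely evidence, on binary chains whose intensities and time horizon are polynomially bounded.
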